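# THE COST OF STARTING NEWTON'S METHOD WHEN THE JACOBIAN DETERMINANT IS CONTROLLED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a system of $n$ equations have a $p$-Hölder derivative that is uniformly invertible on the level set of the starting point. Newton's method converges if the Mysovskii number $\alpha$ is small. For large $\alpha$, damping reaches the region of convergence in $O(\alpha^{1/p})$ steps. We assume in addition that the Jacobian determinant varies on the level set by a bounded factor. We then give a randomized method which needs $O(n(n\alpha)^{1/(1+p)})$ evaluations on average, and $O(n^2\log(2n\alpha))$ if the condition number is also bounded. In every fixed dimension $n\ge3$, no method improves on the order $\alpha^{1/(1+p)}$ for this class. If the derivative is only known to be invertible on a ball with a solution near its centre, the exact order in fixed dimension $n\ge2$ is $\alpha^{(n-1)/(1+p)}$, with $\alpha$ formed from the radius.

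**Key words:** Newton method, Mysovskii theorem, Hölder continuous derivative, nonlinear equations, randomized methods, evaluation complexity.

## 1. Introduction

Consider a system

$$F(x)=0,\qquad F:R^n\to R^n, \tag{1}$$

and the Newton iteration $x^{k+1}=x^k-F'(x^k)^{-1}F(x^k)$. The norm is Euclidean, and $S(x,r)$ denotes an open ball. Unless stated otherwise, $F$ is differentiable and

$$\|F'(x)-F'(y)\|\le\gamma\|x-y\|^p,\qquad \forall x,y\in R^n,\quad 0<p\le1. \tag{2}$$

Petcu (1993) extended Mysovskii's theorem to such derivatives.

**Newton–Mysovskii theorem, Hölder case.** *Let $\mu\ge\|F'(x^0)^{-1}F(x^0)\|$, and let $\|F'(x)^{-1}\|\le\beta$ on a sufficiently large ball about $x^0$. If*

$$\alpha=\beta\gamma\mu^p \tag{3}$$

*is less than $1+p$, the Newton iterates converge to a solution of (1) with order at least $1+p$.*

Much work has gone into the constants of the corresponding Kantorovich theorem (De Pascale and Zabreiko, 1998; Cianciaruso and De Pascale, 2003). A given starting point may, however, miss all these hypotheses by a large factor. We ask how many evaluations of $F$ and $F'$ are then needed to find a point which satisfies them.

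The usual remedy is damping. Take $\mu=\beta\|F(x^0)\|$, and let the bound $\beta$ hold on the level set of $x^0$. For $p=1$, Nesterov (2007) and Polyak and Tremba (2020) reach the region of fast convergence in $O(\alpha)$ steps. The same estimate of a damped step gives $O(\alpha^{1/p})$ under (2). Yudin and Gasnikov (2026) give lower bounds for methods of Gauss–Newton type, using systems whose dimension grows with the number of steps.

**Note.** The exponent $1/p$ arises because one Jacobian predicts the Newton direction only over a distance $(\beta\gamma)^{-1/p}$, while the distance to be covered may be $\mu$.

We show that much longer steps are possible when the Jacobian determinant is controlled, without convexity, monotonicity or further smoothness. The method carries a probability distribution from $x^0$ to the solution. It draws the points of evaluation with weights containing $|\det F'|$. A single step may point the wrong way, but the change of variables formula makes the errors cancel exactly in distribution.

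Several ingredients come from elsewhere. Sampling from measure-preserving images of convex sets was studied by Abbasi-Yadkori et al. (2017). Smoothing a moving measure together with its velocity is a device of transport theory (Ambrosio et al., 2005). Deterministic motion with random events that restore a prescribed law underlies event-chain and bouncy particle samplers (Bernard et al., 2009; Bouchard-Côté et al., 2018). We know of no earlier bounds for (1) like those of Theorem 1.

## 2. Main results

An *evaluation* returns $F(x)$ and $F'(x)$ at a chosen point. A method knows the constants in the hypotheses and may use exact arithmetic and random numbers. Only evaluations are counted.

Let $D_0$ be the connected component of $\{x:\|F(x)\|\le\|F(x^0)\|\}$ that contains $x^0$, and put $J(x)=|\det F'(x)|$. We assume

$$\|F'(x)^{-1}\|\le\beta,\qquad \forall x\in D_0, \tag{4}$$

$$J(x)\le\Delta J(y),\qquad \forall x,y\in D_0\ \text{ with }\ \|x-y\|\le\delta. \tag{5}$$

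Here $\Delta\ge1$ and $0<\delta\le\infty$. The abstract describes the case $\delta=\infty$.

**Theorem 1.** *Assume (2), (4) and (5). Let $\mu=\beta\|F(x^0)\|$ and $\alpha=\beta\gamma\mu^p\ge1$. There is a randomized method which evaluates only in $D_0$ and, with probability one, stops at a point $\hat x^0$ whose Newton iterates remain in $D_0$ and satisfy*

$$\|\hat x^k-x^*\|\le(\beta\gamma)^{-1/p}\,2^{-(1+p)^k},\qquad k=0,1,\dots, \tag{6}$$

*where $x^*$ is the unique solution in $D_0$. Also $\|F(\hat x^0)\|\le\frac12\|F(x^0)\|$. The expected number of evaluations is at most*

$$C\Delta^2n\left[\frac1p\,(n\alpha)^{1/(1+p)}+\frac\mu\delta\right], \tag{7}$$

*with an absolute constant $C$. If moreover*

$$\|F'(x)-F'(y)\|\le\gamma_0,\qquad\forall x,y\in R^n, \tag{8}$$

*it is also at most*

$$C\Delta^2n\left[\frac1p\,(1+n\beta\gamma_0)\log(2n\alpha)+\frac\mu\delta\right]. \tag{9}$$

The power of $\alpha$ in (7) and the power of $\beta\gamma_0$ in (9) cannot be lowered.

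**Theorem 2.** *Let $n\ge3$ and $0<p\le1$. There are $c_n,C_n>0$ such that, for all sufficiently large $\alpha$, some family of smooth maps has the following properties.*

*(a) Its members satisfy (2), (4) and (8) with common constants, where $\beta\gamma\mu^p=\alpha$ and $\beta\gamma_0\le C_n\alpha^{1/(1+p)}$. Their Jacobian determinant is constant on $D_0$.*

*(b) For every randomized method making at most $c_n\alpha^{1/(1+p)}$ evaluations, there is a member on which it returns a point with $\|F(x)\|\le\frac12\|F(x^0)\|$ with probability less than $1/2$.*

*For $n=2$ the same holds with $c_2\alpha^{1/(1+p)}/\log^3\alpha$ evaluations.*

By Markov's inequality, the lower bound also applies to the expected cost of a method that always succeeds. So for fixed $n\ge3$, $p$ and $\Delta$, and $\delta=\infty$, the cost of starting Newton's method has exact order $\alpha^{1/(1+p)}$.

This exponent does not depend on $n$. The next theorem shows that it does once the level set is replaced by a ball known to contain a solution.

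**Theorem 3.** *Fix $n\ge2$ and $0<p\le1$. Let the inequalities in (2) and (4) be assumed only on $\overline S(x^0,r)$, where all evaluations are made. Let (1) have a solution in $\overline S(x^0,r/(8\sqrt n))$, and let $\alpha_r=\beta\gamma r^p\ge1$.*

*A deterministic method finds, in $O(\alpha_r^{(n-1)/(1+p)})$ evaluations, a point within $\frac12(\beta\gamma)^{-1/p}$ of a solution from which Newton's method converges. As $\alpha_r\to\infty$, every randomized method that comes this close to a solution with probability at least $1/2$ needs the same order of evaluations in the worst case. This remains so if $\max J/\min J$ is bounded by a suitable constant depending only on $n$.*

**Example.** For $p=1/2$, the exponent in Petcu's example, and fixed $n$ and $\Delta$, the bound for damping has order $\alpha^2$. With $\delta=\infty$, the bound (7) has order $\alpha^{2/3}$.

Volume-preserving maps, such as symplectic maps and flow maps of divergence-free fields, satisfy (5) with $\Delta=1$ and $\delta=\infty$. If such a map satisfies (2), (4) and $\beta\|F'\|\le\kappa$ on $R^n$, then (9) gives $O(p^{-1}n^2\kappa\log(2n\alpha))$ evaluations.

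More generally, suppose that $F'(x)-F'(y)$ has trace norm at most $\tau$ on $D_0$. Then (5) holds with $\Delta=e^{\beta\tau}$ and $\delta=\infty$, because $|\det(I+B)|\le e^{\|B\|_{\rm tr}}$.

**Note.** Condition (5) is not among Mysovskii's hypotheses, and we do not know whether the order $\alpha^{1/(1+p)}$ can be attained without it. We do not claim that the powers of $n$ and $\Delta$ are optimal. The maps in Theorem 2 satisfy (4) on the level set, but not on all of $R^n$.

## 3. Proofs

For the upper bounds we replace $F(x)$ by $\beta\lambda^{-1}F(\lambda x)$, where $\lambda=(\beta\gamma)^{-1/p}$. This leaves $\alpha$, $\Delta$, $\mu/\delta$ and $\beta\gamma_0$ unchanged. We may therefore assume

$$\beta=\gamma=1,\qquad \|F(x^0)\|=\mu=\alpha^{1/p}.$$

Put $\gamma_0=\infty$ if (8) is not assumed. The mean-value theorem gives

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\omega(\|y-x\|),\qquad \omega(s)=\min\{s^{1+p},\gamma_0s\}. \tag{10}$$

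The first lemma is a form of Hadamard's theorem; compare Ortega and Rheinboldt (1970, Section 5.3).

**Lemma 1.** *$F$ maps $D_0$ homeomorphically onto $\overline S(0,\mu)$. The inverse $G$ is 1-Lipschitz, and it is a $C^1$ diffeomorphism of $S(0,\mu)$ onto an open subset of $R^n$.*

*Proof.* Each $x\in D_0$ has a neighbourhood which $F$ maps diffeomorphically onto a ball $W$. The part of this neighbourhood over $W\cap\overline S(0,\mu)$ is connected, so it lies in $D_0$. Thus $F:D_0\to\overline S(0,\mu)$ is a local homeomorphism.

By (4), the lift of a segment moves no faster than the segment, and $D_0$ is closed. Hence the segment from $F(x^0)$ to any $y\in\overline S(0,\mu)$ has a complete lift starting at $x^0$. Its end point $G(y)$ depends continuously on $y$, as one sees by covering the lift with finitely many of the neighbourhoods above. The range of $G$ is compact and open in $D_0$, so it equals $D_0$. The remaining assertions follow from $G'(y)=F'(G(y))^{-1}$. ∎

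Fix a radial $C^1$ function $\psi:R^n\to[0,1]$ which equals 1 for $\|z\|\le1-1/(2n)$, is positive exactly for $\|z\|<1$, and satisfies $\|\nabla\psi\|\le3n$. A cubic transition has these properties. Let $V$ be the volume of the unit ball and $M=\int\psi$. Bernoulli's inequality gives $M\ge V/2$.

DEFINITION. A pair $(b,r)$ with $b\in R^n$ and $r>0$ is *admissible* if $\|b\|+2r\le\mu$. Its density is

$$\pi_{b,r}(x)=M^{-1}r^{-n}\,\psi\!\left(\frac{F(x)-b}{r}\right)J(x)\quad\text{for }x\in D_0,$$

and zero outside $D_0$.

By Lemma 1 this is a continuous probability density. A point drawn from it satisfies $\|F(x)-b\|<r$. The next lemma is the main step.

**Lemma 2.** *Let $(b_0,r_0)$ and $(b_1,r_1)$ be admissible, and put $r=\min\{r_0,r_1\}$. Suppose that $|r_1-r_0|\le r$ and $\|b_1-b_0\|\le2r$. Let $w>0$ satisfy*

$$2w\le\delta,\qquad \omega(2w)\le\varepsilon:=\frac r{4n}. \tag{11}$$

*From an evaluated point with density $\pi_{b_0,r_0}$ one can produce an evaluated point with density $\pi_{b_1,r_1}$. All evaluations lie in $D_0$, and their expected number is at most*

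$$66\,\Delta^2n\,(1+r/w).$$

*Proof.* For $0\le t\le1$, let $(b_t,r_t)$ be the linear interpolation of the two pairs. It is admissible. For $x\in D_0$ and $\xi\in R^n$ define

$$\zeta_t(x)=\frac{F(x)-b_t}{r_t},\qquad v_t(x)=F'(x)^{-1}\big(\dot b+\dot r\,\zeta_t(x)\big),$$

$$P_t(x,\xi)=\pi_{b_t,r_t}(x)\,M^{-1}w^{-n}\,\psi\!\left(\frac{\xi-x}{w}\right),\qquad A_t=\partial_tP_t+v_t(x)\cdot\nabla_\xi P_t .$$

Set $P_t=A_t=0$ for $x\notin D_0$. Both functions are continuous, and $P_t$ is a probability density in $(x,\xi)$. Write $A_t^\pm=\max\{\pm A_t,0\}$.

*Step 1: balance.* The substitution $x=G(b_t+r_t\zeta)$ gives

$$\int P_t(x,\xi)\,dx=M^{-2}w^{-n}\int\psi(\zeta)\,\psi\!\left(\frac{\xi-G(b_t+r_t\zeta)}{w}\right)d\zeta .$$

The $t$-derivative of $G(b_t+r_t\zeta)$ is $v_t(x)$. Differentiating both sides therefore gives $\int\partial_tP_t\,dx=-\int v_t\cdot\nabla_\xi P_t\,dx$, that is,

$$\int A_t^+(x,\xi)\,dx=\int A_t^-(x,\xi)\,dx=:Z_t(\xi). \tag{12}$$

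Since $\nabla\psi=0$ wherever $\psi=0$, we have $A_t=0$ wherever $P_t=0$. Where $P_t>0$, we have $\|\dot b+\dot r\zeta_t\|\le3r$, so $\|v_t\|\le3r$ and $\|\partial_t\zeta_t\|\le3$. Differentiating $r_t^{-n}$ and the two factors $\psi$ contributes at most $n$, $9n$ and $9nr/w$, respectively. Hence

$$|A_t(x,\xi)|\le K_tJ(x),\qquad K_t=10n(1+r/w)\,M^{-2}(r_tw)^{-n}. \tag{13}$$

*Step 2: the method.* Given the initial point $x$, draw $\xi$ so that $(x,\xi)$ has density $P_0$. Then follow these rules until $t=1$, and return the final $x$.

1. Between events, $x$ stays fixed and $\dot\xi=v_t(x)$.
2. Events occur at rate $A_t^-(x,\xi)/P_t(x,\xi)$.
3. At an event, $\xi$ stays fixed and $x$ is replaced by a point with density $A_t^+(\cdot,\xi)/Z_t(\xi)$.

Rules 1 and 2 use only the known values $F(x)$ and $F'(x)$.

Between events, $\frac d{dt}P_t=A_t$, so $\frac d{dt}\log P_t\ge-A_t^-/P_t$. The integrated rate therefore diverges if $P_t$ tends to zero, and almost surely an event occurs before $P_t$ vanishes. At an event, $A_t(x,\xi)<0$ almost surely. Continuity then gives $Z_t(\xi)>0$, so rule 3 is well defined.

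*Step 3: the law of the state is $P_t$.* Use the coordinates $x$ and $\xi-\int_0^tv_s(x)\,ds$. They preserve Lebesgue measure and are constant between events. With these coordinates fixed, let

$$Q(s,t)=\exp\left(-\int_s^t\frac{A_u^-}{P_u}\,du\right)$$

if $P_u>0$ throughout $[s,t]$, and let $Q(s,t)=0$ otherwise. This is the probability that no event occurs between $s$ and $t$. We claim that

$$P_t=P_0\,Q(0,t)+\int_0^tA_s^+\,Q(s,t)\,ds. \tag{14}$$

If $P_t=0$, both sides vanish. Otherwise consider the maximal interval ending at $t$ on which $P_s>0$. On it, $\partial_s[P_sQ(s,t)]=A_s^+Q(s,t)$. At its left end either $s=0$ or $P_s=0$. Integration gives (14).

Let $e_j(t,x,\xi)$ be the subprobability density of the time of the $j$th event and the state just before it. We show by induction that

$$e_1+\dots+e_N\le A_t^-,\qquad N=0,1,\dots. \tag{15}$$

The case $N=0$ is trivial. If (15) holds for $N$, then by rule 3 and (12) the times and states just after the first $N$ events have total density at most $A_t^+$. Consider the state at time $t$, restricted to runs with at most $N$ events so far. Its density is then at most the right side of (14), which equals $P_t$. Multiplying by the rate $A_t^-/P_t$ proves (15) for $N+1$.

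The function $A^-$ is bounded and has compact support. By (15) the expected number of events is finite, so the process reaches $t=1$ almost surely. Letting $N\to\infty$ above shows that the state at time $t$ has density at most $P_t$. Both are probability densities, so they coincide. In particular, the final $x$ has density $\pi_{b_1,r_1}$.

*Step 4: the cost of rule 3.* At an event with state $(x,\xi)$, form the convex set

$$T=\{y:\ \|y-\xi\|<w,\ \ \|F(x)+F'(x)(y-x)-b_t\|<r_t+\varepsilon\}.$$

It is known without further evaluations. Since $\|x-\xi\|<w$, (10) and (11) show that the linearization at $x$ has error at most $\varepsilon$ on $S(\xi,w)$. Thus $T$ contains every $y$ with $P_t(y,\xi)>0$, including $x$ itself.

On $T$ we have $\|F(y)-b_t\|<r_t+2\varepsilon<2r_t$, and hence $\|F(y)\|<\mu$. As $T$ is connected and meets $D_0$,

$$T\subset E_t(\xi):=\{y\in D_0:\ \|y-\xi\|<w,\ \ \|F(y)-b_t\|<r_t+2\varepsilon\}.$$

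Draw $y$ uniformly from $T$, evaluate there, and accept $y$ with probability

$$\frac{A_t^+(y,\xi)}{K_t\,\Delta J(x)}.$$

Repeat until a point is accepted. By (5), (11) and (13) the quotient is at most one, so this carries out rule 3 exactly. Using (5) again, the expected number of trials is

$$\frac{K_t\,\Delta J(x)\operatorname{vol}T}{Z_t(\xi)}\le\frac{K_t\,\Delta^2}{Z_t(\xi)}\int_{E_t(\xi)}J(y)\,dy .$$

The last expression does not depend on $x$. Integrate it against the bound (15) for the density of events. By (12) the denominator cancels, and the expected total number of evaluations is at most

$$\Delta^2\int_0^1K_t\int\!\!\int_{E_t(\xi)}J(y)\,dy\,d\xi\,dt=\Delta^2\int_0^1K_t\,V^2w^n(r_t+2\varepsilon)^n\,dt .$$

The equality uses Lemma 1. Finally, $V/M\le2$, $(1+2\varepsilon/r_t)^n\le\sqrt e$, and $40\sqrt e<66$. ∎

**Proof of Theorem 1.** Put $\rho_i=2^{-i}\mu$, and let $N$ be the least integer with

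$$3\rho_N\le\min\{\delta,(12n)^{-1/p}\}.$$

Since $\mu\ge1$, we have $N\ge2$. Minimality gives $2^N\le6\max\{\mu/\delta,(12n\alpha)^{1/p}\}$, so

$$N\le C\big(p^{-1}\log(2n\alpha)+\mu/\delta\big). \tag{16}$$

With $a_i=(1-2\rho_i/\mu)F(x^0)$, consider the admissible pairs

$$(a_N,\rho_N),\ (a_{N-1},\rho_{N-1}),\ \dots,\ (a_1,\rho_1)=(0,\rho_1),\ (0,\rho_2),\ \dots,\ (0,\rho_N). \tag{17}$$

*The first sample.* Write $(b,r)=(a_N,\rho_N)$ and $\varepsilon=r/(4n)$. By Lemma 1, $\pi_{b,r}$ vanishes outside $S(x^0,3r)$. On that ball the linearization at $x^0$ has error at most $(3r)^{1+p}\le\varepsilon$. Let

$$T=\{y\in S(x^0,3r):\ \|F(x^0)+F'(x^0)(y-x^0)-b\|<r+\varepsilon\}.$$

As in Step 4, this convex set contains $\{\pi_{b,r}>0\}$, is mapped into $S(b,r+2\varepsilon)$, and lies in $D_0$.

Draw $y$ uniformly from $T$ and accept it with probability $\psi((F(y)-b)/r)\,J(y)/(\Delta J(x^0))$. The accepted point has density $\pi_{b,r}$. The expected number of trials is

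$$\frac{\Delta J(x^0)\operatorname{vol}T}{Mr^n}\le\frac{\Delta^2V(r+2\varepsilon)^n}{Mr^n}\le4\Delta^2 .$$

*The transport.* Consecutive pairs in (17) satisfy the hypotheses of Lemma 2. Each of $\rho_2,\dots,\rho_N$ occurs twice as the smaller radius $r$. Choose

$$2w=\min\left\{\delta,\ \max\left\{\Big(\frac r{4n}\Big)^{1/(1+p)},\ \frac r{4n\gamma_0}\right\}\right\}.$$

Then (11) holds, and

$$\frac rw\le\frac{2r}\delta+2\min\big\{(4nr^p)^{1/(1+p)},\ 4n\gamma_0\big\}.$$

We have $\sum\rho_i\le\mu$ and $\sum\rho_i^{p/(1+p)}\le Cp^{-1}\alpha^{1/(1+p)}$. The expected total cost is therefore at most

$$C\Delta^2n\Big[N+\frac\mu\delta+\min\big\{p^{-1}(n\alpha)^{1/(1+p)},\ n\gamma_0N\big\}\Big].$$

Together with (16) and $\log(2n\alpha)\le C(n\alpha)^{1/2}$, this proves (7).

For (9), split the stages according to their radius. At most $Cp^{-1}\log(2n\alpha)$ of them have $r>(4n)^{-1/p}$, and for these we use $r/w\le2r/\delta+8n\gamma_0$. For the others, $r/w\le2r/\delta+2$. Summing and using (16) proves (9).

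*The Newton phase.* The final point $\hat x^0\in D_0$ satisfies $\|F(\hat x^0)\|<\rho_N\le1/2\le\mu/2$. Let $x\in D_0$ have residual $s=\|F(x)\|\le1/2$, and let $d$ be its Newton step. Then $\|d\|\le s$, and (10) gives

$$\|F(x+td)\|\le(1-t)s+(ts)^{1+p}\le s,\qquad 0\le t\le1 .$$

So $x+d\in D_0$, and its residual is at most $s^{1+p}$. By induction $\|F(\hat x^k)\|\le2^{-(1+p)^k}$. Since $x^*=G(0)$ and $G$ is 1-Lipschitz, (6) follows. ∎

**Proof of Theorem 2.** We hide the level set in a tube about a random path. The coupling follows Aaronson (2006), and the path is of the unpredictable kind constructed by Häggström and Mossel (1998). Bubeck and Mikulincer (2020) used such paths for stationary points. In this proof, constants depend only on $n$.

*The path.* Let $d=n-1$ and let $m$ be a positive even integer. Take independent vectors $U_{l,a}$, for integers $l,a\ge0$, uniform in $[-1,1]^d$. Put

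$$c_0=0,\qquad c_{i+1}-c_i=\sum_{l\ge0}(l+1)^{-2}\,U_{l,\lfloor i/2^l\rfloor},\qquad 0\le i<m .$$

Each increment has norm at most $2\sqrt d$. On $[i,i+1]$ set $c(t)=c_i+\eta(t-i)(c_{i+1}-c_i)$, where $\eta:[0,1]\to[0,1]$ is smooth, equals 0 near 0 and equals 1 near 1. Extend $c(t)$ by constants outside $[0,m]$.

*The maps.* Fix smooth functions $\sigma,\chi,g$, bounded together with their first two derivatives, such that:

- $\sigma:R\to R$ is nondecreasing and $\sigma(s)=s$ for $|s|\le2$;
- $\chi:R^d\to[0,1]$ equals 1 for $\|u\|\le3/2$ and 0 for $\|u\|\ge2$;
- $g:R^d\to R^d$ satisfies $g(u)=u$ for $\|u\|\le2$ and $g(u)=0$ for $\|u\|\ge3$.

For $(t,z)\in R\times R^d$ and $u=z-c(t)$, define

$$F_c(t,z)=\Big(\chi(u)\,\sigma(t/m-1)-2\big(1-\chi(u)\big),\ \ g(u)\Big).$$

Take $x^0=0$, so that $\|F_c(x^0)\|=1$. If $\|u\|\ge2$, the first component is $-2$. If $1<\|u\|<2$, the second has norm greater than 1. The whole level set is therefore the connected set

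$$D_0=\{(t,z):\ (t/m-1)^2+\|z-c(t)\|^2\le1\}.$$

Near $D_0$ we have $F_c=(t/m-1,\ z-c(t))$, so $\det F_c'=1/m$ and (4) holds with $\beta=Cm$. The first two derivatives of $F_c$ are bounded on $R^n$, uniformly in $c$ and $m$. Hence (2) and (8) hold with $\gamma=\gamma_0=C$, and $\beta\gamma\mu^p\le C'm^{1+p}$.

Take the largest even $m$ with $C'm^{1+p}\le\alpha$, and enlarge $\gamma$ until $\beta\gamma\mu^p=\alpha$. This proves (a).

*The coupling.* By conditioning on its random numbers, it suffices to bound the success probability of a deterministic method for random $c$. Let the method use at most $L$ points, counting its output.

Choose $j$ uniformly from $\{0,\dots,m/2-1\}$, independently of the $U_{l,a}$. Obtain a second path $\tilde c$ by redrawing all $U_{l,a}$ with $a2^l\ge j$. The two paths agree up to time $j$, and the triples $(c,\tilde c,j)$ and $(\tilde c,c,j)$ have the same law.

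Say that $(t,z)$ *meets* $\tilde c$ if $t>j$ and $\|z-\tilde c(t)\|\le3$, and likewise for $c$. Near a point which meets neither path, $F_c$ and $F_{\tilde c}$ coincide.

Fix $(t,z)$ and put $i=\min\{\lceil t\rceil,m\}$. If the point meets $\tilde c$, then $k=i-j\ge1$ and $\|z-\tilde c_i\|\le3+2\sqrt d$. The steps $j,\dots,i-1$ contain a whole block $[a2^l,(a+1)2^l)$ with $k/4<2^l\le k$. This block contributes to $\tilde c_i$ a redrawn uniform vector multiplied by $2^l(l+1)^{-2}$. Given $j$ and the original vectors, the probability of meeting $\tilde c$ is thus at most $C(k^{-1}\log^2(2k))^d$.

The points of the run on $F_c$ depend only on the original vectors. Averaging over $j$, the probability that one of them meets $\tilde c$ is at most

$$q=\frac{CL}{m}\sum_{k=1}^m\left(\frac{\log^2(2k)}{k}\right)^d .$$

By symmetry, the run on $F_{\tilde c}$ meets $c$ with probability at most $q$.

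If neither event occurs, induction on the evaluations shows that the two runs coincide, so their output does not meet $c$. But every point with $\|F_c\|\le1/2$ has $t\ge m/2>j$ and $\|z-c(t)\|\le1$, so it does meet $c$. The success probability is therefore at most $2q$. The sum in $q$ is bounded for $d\ge2$ and is $O(\log^3m)$ for $d=1$. This proves (b) and the statement for $n=2$. ∎

**Proof of Theorem 3.** The upper bound uses bisection by topological degree, as in Kearfott (1979). Normalize $\beta=\gamma=1$. Start with the closed cube of centre $x^0$ and side $r/(4\sqrt n)$, which contains a solution.

Suppose that the current cube has side $s$ and contains a solution. Divide it into $2^n$ equal cubes. Triangulate their faces with simplices of diameter at most $(s/8)^{1/(1+p)}$, and evaluate at the vertices. By (10), the piecewise linear interpolant $\bar F$ satisfies $\|F-\bar F\|\le s/8$ on the faces. There are two cases.

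- Suppose that $\|\bar F(x)\|\le s/8$ at some point $x$ of a face. Then $\|F(x)\|\le s/4$. Lifting the segment from $F(x)$ to $0$ gives a solution within $s/4$ of $x$. Take the cube with centre $x$ and side $s/2$.
- Otherwise $F$ has no zero on the faces, and its degree on each small cube is determined by $\bar F$. As $\det F'$ has constant sign, this degree is, up to sign, the number of solutions in that cube. Take a cube of nonzero degree.

All cubes stay in $\overline S(x^0,r/4)$, so the lifts stay in $S(x^0,r)$. Stop when $s\le1/\sqrt n$. A round costs $O(s^{p(n-1)/(1+p)})$ evaluations, and these costs form a geometric series with sum $O(\alpha_r^{(n-1)/(1+p)})$.

The last centre is within $\min\{1/2,r/8\}$ of a solution in the last cube. By (10), a Newton step reduces an error $e$ to at most $e^{1+p}$. The iterates therefore stay in the ball and converge.

For the lower bound, take a smooth embedding $H$ of $R\times(R/Z)^{n-1}$ into $R^n$, that is, a tubular neighbourhood of a torus. Regard $H(t,\zeta)$ as periodic in $\zeta$, and translate it so that $H(2,0)=0$. Let $\chi:R^{n-1}\to[0,1]$ be smooth and supported in $S(0,1/3)$, with $\chi(0)=1$. On the unit ball, with $x^0=0$ and $r=1$, define

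$$F_j(t,z)=H\big(t+2\chi(mz-j),\ mz\big),\qquad j\in Z^{n-1},\quad \|j\|\le\frac m{8\sqrt n}.$$

The first argument of $H$ stays in $[-1,3]$. By compactness and periodicity, we may take $\beta=C_n$ and $\gamma=C_nm^{1+p}$, and we have $\max J/\min J\le C_n$. Choose $m=\lfloor c_n\alpha_r^{1/(1+p)}\rfloor$ with $c_n\le1/2$ small, and enlarge $\gamma$ until $\beta\gamma=\alpha_r$.

The only zero of $F_j$ is $(0,j/m)$. Since $\frac12\alpha_r^{-1/p}\le1/(4m)$, a successful output lies in the column $\|mz-j\|\le1/3$. These columns are disjoint, their number has order $m^{n-1}$, and outside its own column $F_j$ equals $H(t,mz)$.

A deterministic method using $L$ points, run on $H(t,mz)$, visits at most $L$ columns. For every other $j$ it runs identically on $F_j$ and fails. Taking $j$ uniformly at random, and averaging over the random numbers of the method, proves the lower bound. ∎
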